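\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}

\begin{document}
\title{Fair Minimum Representation Assignment as Graph Coloring:\\ A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When clusters stand for things such as electoral districts, a group may gain from a cluster only if it makes up a large enough share of it. Minimum representation fairness, introduced by Lawless and G\"unl\"uk, asks that every group reach such a share in a prescribed number of clusters. They proved that deciding whether a fair assignment exists is NP-complete by encoding 3-SAT with variable groups, clause groups, and restrictions on which clusters count for which group. This paper gives a simpler proof with no gadgets. When the threshold is small, a two-point group that must be represented twice is just an edge whose ends must receive different colors. Every graph is therefore already an instance of the problem, and its fair clusterings are its proper colorings. We also give short proofs that the problem stays hard with two clusters, and at every fixed threshold.
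\end{abstract}

\section{Introduction}

Clustering divides a dataset into sets of similar points. When the points are people, the make-up of these sets can matter as much as their cohesion. For example, if each cluster elects a delegate, then a minority that is spread evenly over the clusters may elect nobody. Lawless and G\"unl\"uk \cite{LG23} address this by requiring each group to hold at least a fraction $\alpha$ of a given number of clusters. Their algorithm, MiniReL, alternates between updating the cluster centers and assigning points to centers fairly. It solves an integer program for the second step, a choice supported by their main theorem: even deciding whether that step has a feasible solution is NP-complete \cite[Theorem 2.1]{LG23}.

In this paper we give a simpler proof of that theorem. Consider a group with just two members, and suppose that $\alpha$ is so small that one member is enough to represent the group in any cluster. Asking for the group to be represented in two clusters is then the same as asking for its two members to be separated. A list of such requests is a graph coloring problem.

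\subsection{Minimum Representation Fairness}

We use the notation of \cite{LG23}. There are $n$ data points $\mathcal{X}=\{x^1,\dots,x^n\}\subset\mathbb{R}^m$, and a clustering partitions them into clusters $C_k$ indexed by $k\in\mathcal{K}=\{1,\dots,K\}$. Each group $g\in\mathcal{G}$ has a set of members $X_g\subseteq\mathcal{X}$ and an integer demand $\beta_g$. Groups may overlap. The threshold $\alpha\in(0,1]$ is common to all groups.

\begin{definition}[$\alpha$-representation]
Group $g$ is \emph{$\alpha$-represented} in cluster $C_k$ when $|C_k\cap X_g|\ge\alpha|C_k|$.
\end{definition}

\begin{definition}[Fair clustering]
A clustering is \emph{fair} when every group $g$ is $\alpha$-represented in at least $\beta_g$ of its clusters.
\end{definition}

\subsection{Related Work}

The only earlier proof of the theorem that we know is the reduction from 3-SAT of Lawless and G\"unl\"uk \cite[Appendix A]{LG23}. It has two clusters and a point for each literal. Variable groups separate each literal from its negation, and clause groups, which are allowed to count only in the first cluster, force a true literal into every clause. We keep one idea from that proof, which is to take $\alpha$ so small that a single point represents a group. An extended version of their paper \cite{LG24} shows that the minimum cost assignment problem is NP-hard, and uses the 3-SAT encoding for the variant in which groups are matched to clusters in advance.

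Coloring is a familiar source of hardness in other clustering models. Closest to our argument is the work of Davidson and Ravi \cite{DR05}, who use graph coloring to show that feasibility under \emph{cannot-link} constraints is NP-complete. Our observation is that minimum representation fairness expresses a cannot-link constraint with a single group. Within fair clustering, Bandyapadhyay et al.\ \cite{BCF24} use hypergraph 2-coloring to show that pairwise fair $k$-median with overlapping groups is hard to approximate, even for two clusters. That result concerns the clustering cost under a different fairness notion.

Another line of work imposes fairness on the cluster centers. Thejaswi, Ordozgoiti and Gionis \cite{TOG21} show that, with overlapping groups, choosing a feasible set of centers encodes covering problems in graphs. Our argument for fixed thresholds uses the same covering idea.

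\subsection{Main Contributions}
The contributions of this paper are the following.
\begin{itemize}
\item We prove the NP-completeness theorem of \cite{LG23} by recognizing graph coloring as a special case. The proof adds no auxiliary points or groups, and it lets every cluster count for every group.
\item We show that the same observation covers two clusters and pre-fixed representation, so it also yields the special cases that can be read off from the original proof.
\item We note that the problem is NP-complete for every fixed $\alpha\in(0,1]$.
\end{itemize}

Section \ref{sec:mio} states the fair assignment problem and the main theorem, and compares the two proofs. Section \ref{sec:restricted} treats the restricted instances. The proofs are in the appendices, and the main theorem needs only Appendix \ref{app:main}.

\section{Mixed Integer Formulation}\label{sec:mio}

Besides the data above, an instance specifies centers $c_1,\dots,c_K$, bounds $l$ and $u$ on the cluster sizes, and a set $\mathcal{W}\subseteq\mathcal{G}\times\mathcal{K}$ that lists which clusters may count for which group. All numbers are rational. The binary variable $z_{ik}$ places $x^i$ in $C_k$, and for $(g,k)\in\mathcal{W}$ the binary variable $y_{gk}$ counts $C_k$ towards the demand of $g$. With $M=\alpha n$, the \emph{fair assignment problem} of \cite{LG23} is
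\begin{align}
\textbf{min}\quad & \sum_{x^i\in\mathcal{X}}\sum_{k\in\mathcal{K}}\|x^i-c_k\|_2^2\,z_{ik} \label{obj}\\
\textbf{s.t.}\quad & \sum_{k\in\mathcal{K}}z_{ik}=1 && \forall x^i\in\mathcal{X} \label{c:assign}\\
& \sum_{x^i\in X_g}z_{ik}+M(1-y_{gk})\ge\alpha\sum_{x^i\in\mathcal{X}}z_{ik} && \forall (g,k)\in\mathcal{W} \label{c:rep}\\
& \sum_{k:(g,k)\in\mathcal{W}}y_{gk}\ge\beta_g && \forall g\in\mathcal{G} \label{c:demand}\\
& l\le\sum_{x^i\in\mathcal{X}}z_{ik}\le u && \forall k\in\mathcal{K} \label{c:size}\\
& z_{ik},\,y_{gk}\in\{0,1\}. \label{c:binary}
\end{align}

Constraint \eqref{c:assign} makes $z$ a clustering. Constraint \eqref{c:rep} holds automatically when $y_{gk}=0$, and says that $g$ is $\alpha$-represented in $C_k$ when $y_{gk}=1$. Hence a clustering extends to a feasible solution exactly when its cluster sizes lie in $[l,u]$ and each group $g$ is $\alpha$-represented in at least $\beta_g$ of the clusters that $\mathcal{W}$ allows it. We call such a clustering \emph{feasible}. Coordinates play no part in feasibility, so in every reduction we take $x^i=i$ and $c_k=k$ on the real line.

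\subsection{Fair Assignment as Graph Coloring}

The main theorem is as follows (see Appendix \ref{app:main} for the proof).

\begin{theorem}[Lawless and G\"unl\"uk \cite{LG23}]\label{thm:main}
Deciding whether the fair assignment problem has a feasible solution is NP-complete.
\end{theorem}

Table \ref{tab:compare} sets the two proofs side by side. Each quotes exactly one outside fact, the NP-completeness of a problem on Karp's list \cite{Karp72}. The original proof builds two interacting gadgets, reads a truth assignment off one cluster, and checks separately that this assignment is consistent and that it satisfies the clauses. In the new proof the instance is the graph and the clustering is the coloring, so one equivalence settles both directions. The new proof also does not restrict $\mathcal{W}$. It therefore shows that hardness comes from the fairness definition itself.

\begin{table}[ht]
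\centering
\caption{\label{tab:compare} The two proofs of Theorem \ref{thm:main}.}
\smallskip
\begin{tabular}{lll}
\toprule
 & Proof in \cite{LG23} & Appendix \ref{app:main}\\
\midrule
Starting problem & 3-SAT & Chromatic number\\
Data points & two per variable & the vertices\\
Groups & variable groups and clause groups & the edges\\
Demands $\beta_g$ & $2$ or $1$, by type of group & always $2$\\
Allowed pairs $\mathcal{W}$ & restricted, by type of group & all pairs\\
Verification & decoding, consistency, satisfaction & one equivalence\\
\bottomrule
\end{tabular}
\end{table}

\section{Restricted Instances}\label{sec:restricted}

The results of this section go beyond the statement of Theorem \ref{thm:main} and are not used in its proof.

\subsection{Two Clusters and Pre-fixing}

The instances built in \cite{LG23} have only two clusters and groups of at most three points. To recover these features, it is enough to color a hypergraph in place of a graph (see Appendix \ref{app:two} for the proof).

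\begin{theorem}\label{thm:two}
Theorem \ref{thm:main} holds for instances with $K=2$, $\mathcal{W}=\mathcal{G}\times\mathcal{K}$, $l=1$, $u=n$, and $\beta_g=2$ for all $g$. One may further require that every group have at most three points.
\end{theorem}

We prove the first sentence directly from 3-SAT. A reader who wishes to assume only what \cite{LG23} assumes thus still has a complete short proof of Theorem \ref{thm:main}. On these instances constraint \eqref{c:demand} forces every $y_{gk}$ to equal $1$. The problem therefore stays hard when $y$ is fixed in advance, as in \cite[Theorem 4]{LG24}.

\subsection{Fixed Thresholds}

In the reductions so far, including the original one, $\alpha$ tends to zero as $n$ grows. Applications use a constant, such as $\alpha=0.51$ in the experiments of \cite{LG23}. Fixing the threshold does not make the program \eqref{obj}--\eqref{c:binary} easy (see Appendix \ref{app:alpha} for the proof).

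\begin{theorem}\label{thm:alpha}
For every fixed $\alpha\in(0,1]$ that is rational, Theorem \ref{thm:main} holds for instances with threshold $\alpha$.
\end{theorem}

Unlike the previous two proofs, this one restricts $\mathcal{W}$, and it always uses $K=n$ clusters.

\section{Conclusion}

Graph coloring is the special case of minimum representation fair clustering in which the threshold is small and every group has two members and demand two. This proves the NP-completeness theorem of Lawless and G\"unl\"uk in a few lines. Like the original proof, all of our reductions use many overlapping groups, and they say nothing about instances in which the groups are few or disjoint.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the NP-completeness of \textsc{Chromatic Number} \cite{Karp72}: given a graph on $n$ vertices and an integer $K\le n$, decide whether the vertices can be partitioned into $K$ classes so that the two ends of every edge lie in different classes. Requiring the classes to be nonempty does not change the answer, since classes can be split. We may also discard isolated vertices, so that every point below belongs to a group.

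\begin{proof}
The problem is in NP, because a pair $(z,y)$ can be checked against \eqref{c:assign}--\eqref{c:binary} in polynomial time. Given a graph and $K$, take the vertices as the data points and the edges as the groups, and set
\begin{equation}\label{eq:params}
\alpha=1/n,\qquad \beta_g=2\ \text{ for all } g,\qquad \mathcal{W}=\mathcal{G}\times\mathcal{K},\qquad l=1,\qquad u=n.
\end{equation}
This takes polynomial time. Every nonempty cluster has $0<\alpha|C_k|\le 1$, so a group is $\alpha$-represented in it exactly when it has a member there. Thus an edge meets its demand if and only if its two ends lie in different clusters. The feasible clusterings are therefore precisely the proper colorings with $K$ nonempty classes.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

The encoding below is the standard one from satisfiability to set splitting. Its groups $\{v,\bar v\}$ also appear in \cite{LG23}.

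\begin{proof}
Take $K=2$ and the parameters \eqref{eq:params}, with any nonempty family of groups. As in Appendix \ref{app:main}, a clustering is feasible if and only if every group meets both clusters.

Given a 3-SAT formula, let the points be the literals and one more point $\bot$. Take a group $\{v,\bar v\}$ for each variable $v$, and a group $Q\cup\{\bot\}$ for each clause $Q$, viewed as a set of literals. A satisfying assignment gives a feasible clustering: put the true literals in one cluster and all other points in the other. Conversely, given a feasible clustering, call a literal true when it is not in the cluster of $\bot$. Then exactly one of $v,\bar v$ is true for each $v$, and every clause contains a true literal. This proves the first sentence.

For the second sentence, we use the NP-completeness of \textsc{Set Splitting} with sets of size at most three (\cite{Lovasz73}; see \cite[Problem SP4]{GJ79}): given such a family of subsets of a finite set, decide whether that set can be split into two parts that both meet every subset in the family. With the subsets as groups, this is exactly the feasibility condition above.
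\end{proof}

\section{Proof of Theorem \ref{thm:alpha}}\label{app:alpha}

We use the NP-completeness of \textsc{Vertex Cover} \cite{Karp72}: given a graph on $n$ vertices and an integer $r\le n$, decide whether some set of $r$ vertices meets every edge.

\begin{proof}
Take the vertices as the data points and the edges as the groups. Set $K=n$, $l=1$, $u=n$, $\mathcal{W}=\mathcal{G}\times\{1,\dots,r\}$, and $\beta_g=1$ for all $g$. Since $K=n$ and $l=1$, every cluster must be a single vertex. For any $\alpha\in(0,1]$, an edge is $\alpha$-represented in the cluster $\{v\}$ exactly when $v$ is one of its ends. So a clustering into single vertices is feasible if and only if the vertices in $C_1,\dots,C_r$ meet every edge. Any $r$ vertices can be placed in those clusters, so the instance is feasible if and only if the graph has a vertex cover of size $r$.
\end{proof}

\end{document}
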